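\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{A Short Proof of the Half-Bit Theorem for the Gaussian
Two-way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the real Gaussian two-way relay channel with
full-duplex nodes and no direct link between the sources. Nam, Chung,
and Lee used a chain of nested lattices to achieve rates within
$\frac12$ bit per user of the cut-set bound, for arbitrary powers and
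noise variances. We give a short, self-contained proof that the same
region is achievable. The integer points of a ball are divided into
bins by a random linear form, each source draws its codewords from a
single bin, and the relay decodes the ordinary sum of the two
codewords. The analysis consists of a volume comparison, Chebyshev's
inequality, and union bounds. It needs no good lattices, dithers, or
joint typicality.
\end{abstract}

\section{Introduction}

The subject of this paper is the Gaussian two-way relay channel (TRC),
in which two sources can reach each other only through a relay. The
relay hears the sum of their signals in noise, and each source hears
a noisy copy of the relay's signal. Since a source knows what it has
sent, it is enough for the relay to learn the sum of the two codewords.
The difficulty is to design codebooks that meet the power constraints
and whose sums can be decoded.

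For equal powers, this was done with lattice codes by Wilson,
Narayanan, Pfister, and Sprintson \cite{Wilson}; see also the
compute-and-forward framework of Nazer and Gastpar \cite{NG}. Nam,
Chung, and Lee \cite{NCL} treated arbitrary powers and noise variances,
and obtained a region within $\frac12$ bit of the cut-set bound. Their
proof imports two theorems from \cite{NCLnet}. One provides a chain of
three nested lattices, all Poltyrev-good and two also Rogers-good. The
other bounds the error probability of dithered lattice decoding in the
manner of Erez and Zamir \cite{EZ}.

Other routes to the uplink rates have since been found. Ordentlich and
Erez \cite{OE} gave an elementary construction of good lattice chains,
which is applied to unequal powers in \cite{NCNC}; see also \cite{QFH}
for the point-to-point case. On this route one still proves that the
coarse lattices are good quantizers, that the fine lattice is good for
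coding, and that a mixture of dithers and noise rarely has a large
norm. Lim, Feng, Pastore, Nazer, and Gastpar \cite{Lim} replaced the
lattices by nested linear codes with typicality encoding. The shared
code makes the transmitted words dependent, so they need a Markov lemma
for linear codes, and they reach the Gaussian channel by a quantization
argument, developed further in \cite{Pastore}.

In this paper, we prove the theorem of \cite{NCL} by a direct random
coding argument. We divide the integer points of each source's power
ball into bins, according to the value modulo $1$ of a common random
linear form. Each source selects one bin, \emph{with probability
proportional to its size}, and draws its codewords independently from
it. As a result, the two transmitted words are exactly uniform on their
balls, and are independent of each other and of the linear form. We
never have to show that the bins are balanced or that they cover
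anything. The remaining work is two short lemmas about integer points
in balls, which serve for both the uplink and the downlink.

The ingredients have precedents. The closest scheme is that of
\cite[Sec.~VII]{Wilson}, which uses translates of one lattice inside a
ball and decodes the real sum. It is given for equal powers, and is
analyzed through the Minkowski--Hlawka theorem, Blichfeldt's principle,
and minimum-angle decoding. Using one linear hash at two terminals to
recover a sum is due to K\"orner and Marton \cite{KM}, and averaging
over such hashes parallels Loeliger's argument \cite{Loeliger}.
Obtaining a channel code by fixing the hash value of a source is the
method of Yassaee, Aref, and Gohari \cite{YAG} and Muramatsu
\cite{Mur}. Campello, Dadush, and Ling \cite{CDL} use a random lattice
coset to make a single user's input exactly Gaussian. Our bins are
pieces of shifted Bohr sets, and a similar random map to a torus is used
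by Green and Wolf \cite{GW}. The receivers scale their observations as
in \cite{EZ}, and the downlink follows the side-information principle
of \cite{Oech,Xie}, as it does in \cite{NCL}. Our contribution is to
combine these ideas so that the auxiliary theorems described above are
no longer needed. The rate region itself is not new.

Section \ref{sec:model} fixes the model, and Section \ref{sec:upper}
recalls the upper bound, which is used only to measure the gap. Section
\ref{sec:ach} states the theorem and contains its whole proof. Section
\ref{sec:concl} gives closing remarks.

\section{System Model}\label{sec:model}

Throughout, $i\in\{1,2\}$ denotes a source and $j=3-i$ the other
source. Logarithms are to base $2$. All nodes are full-duplex, and at
time $t$ the relay and the sources observe
\[
Y_R^{(t)}=X_1^{(t)}+X_2^{(t)}+Z_R^{(t)},\qquad
Y_i^{(t)}=X_R^{(t)}+Z_i^{(t)} .
\]
The noises are independent, real, white, zero-mean Gaussian sequences
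with positive variances $\sigma_R^2,\sigma_1^2,\sigma_2^2$. Boldface
letters denote vectors of $n$ symbols. A code of length $n$ has the
following parts.
\begin{itemize}
\item The messages $W_i$ are uniform on $\{1,\ldots,M_i\}$, and are
independent of each other and of the noises.
\item The input $X_i^{(t)}$ is a function of $W_i$ and the earlier
outputs at node $i$. The input $X_R^{(t)}$ is a function of the earlier
outputs at the relay.
\item The inputs always satisfy $\|\bX_k\|^2\le nP_k$ for
$k\in\{1,2,R\}$, where $P_k\ge0$ and $P_1+P_2>0$.
\item Node $j$ forms an estimate $\hat W_i$ from $(W_j,\bY_j)$.
\end{itemize}
Write $P_e=\Pr\{(\hat W_1,\hat W_2)\ne(W_1,W_2)\}$. A pair $(R_1,R_2)$
is \emph{achievable} if there are codes with $M_i\ge2^{nR_i}$ for all
large $n$ and $P_e\to0$. (Surplus messages can be discarded, since
keeping random subsets of the messages does not increase the expected
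error probability.) The capacity region is the closure of the set of
achievable pairs.

\section{The Cut-Set Upper Bound}\label{sec:upper}

For this channel, the cut-set bound \cite{CT} states that every
achievable pair satisfies
\begin{equation}\label{eq:cut}
R_i\le\min\left\{\frac12\log\left(1+\frac{P_i}{\sigma_R^2}\right),\
\frac12\log\left(1+\frac{P_R}{\sigma_j^2}\right)\right\},\qquad i=1,2 .
\end{equation}
We recall the standard reason. Fano's inequality gives
$(1-P_e)nR_i\le I(W_i;\bY_j|W_j)+1$, and this mutual information is at
most $h(\bY_j)-h(\bZ_j)$. Moreover, given $(W_j,\bZ_j)$, the relay's
outputs determine $\bY_j$, and its outputs before time $t$ determine
$X_j^{(t)}$. Hence
\[
I(W_i;\bY_j|W_j)\le I(W_i;\bY_R|W_j,\bZ_j)
\le\sum_{t=1}^n\left[h\big(X_i^{(t)}+Z_R^{(t)}\big)
-h\big(Z_R^{(t)}\big)\right].
\]
The Gaussian maximum-entropy bound and the concavity of the logarithm
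turn these two estimates into (\ref{eq:cut}).

\section{Achievability of the Nam--Chung--Lee Region}\label{sec:ach}

This section proves the following theorem, in which
$[x]^+=\max\{x,0\}$ and $[\log 0]^+=0$.

\begin{theorem}[Nam, Chung, and Lee \cite{NCL}]\label{th:main}
For the Gaussian TRC of Section \ref{sec:model}, let
\begin{equation}\label{eq:region}
R_i^*=\min\left\{\left[\frac12\log\left(\frac{P_i}{P_1+P_2}
+\frac{P_i}{\sigma_R^2}\right)\right]^+,\
\frac12\log\left(1+\frac{P_R}{\sigma_j^2}\right)\right\}.
\end{equation}
A pair $(R_1,R_2)$ is achievable if, for each $i$, either $R_i=0$ or
$0<R_i<R_i^*$. Consequently, the capacity region contains
$[0,R_1^*]\times[0,R_2^*]$.
\end{theorem}

To compare with (\ref{eq:cut}), put $x=P_i/\sigma_R^2$. The first term
in (\ref{eq:region}) is at least $[\frac12\log x]^+$, and the second
terms agree. The gap for user $i$ is therefore at most
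$\frac12\log(1+\min\{x,1/x\})$. This never exceeds $\frac12$ bit, and
it tends to zero as $x\to\infty$.

For the proof, fix a pair as in the theorem and let
$M_i=\lceil2^{nR_i}\rceil$. We use the usual linear estimation
coefficients and mean-square errors,
\[
\alpha_R=\frac{P_1+P_2}{P_1+P_2+\sigma_R^2},\quad
N_R=\alpha_R\sigma_R^2,\qquad
\alpha_j=\frac{P_R}{P_R+\sigma_j^2},\quad
N_j=\alpha_j\sigma_j^2 .
\]
If $R_i>0$, the condition $R_i<R_i^*$ says exactly that
$2^{R_i}<\min\{\sqrt{P_i/N_R},\sqrt{P_R/N_j}\}$. Multiplying all
signals and noises by a constant $c>0$ gives an equivalent channel, in
which every $P$ and every $N$ is multiplied by $c^2$. Taking $c$ large,
independently of $n$, we may thus assume that
\begin{equation}\label{eq:scale}
2^{R_i}<\min\left\{\frac{\sqrt{P_i}-1}{\sqrt{N_R}+2},\
\frac{\sqrt{P_R}-1}{\sqrt{N_j}+2}\right\}
\qquad\text{whenever } R_i>0 .
\end{equation}

We first analyze one round, made of an uplink block followed by a
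downlink block, each of length $n$. Probabilities include the random
choice of the codebooks, and decoders break ties in a fixed order.

\subsection{Binning scheme for the uplink}

All codewords will be integer vectors. Define
\[
\B(P)=\{\bx\in\mathbb{Z}^n:\|\bx\|^2\le nP\},\qquad
r(N)=\sqrt n\,(\sqrt N+1),
\]
and let $L(N)\ge1$ be the largest number of integer points in a closed
ball of radius $r(N)$ in $\mathbb{R}^n$, with any center. We need two
facts about these sets.

\begin{lemma}\label{lem:count}
For $P>1$ and $N\ge0$,
\[
\frac{L(N)}{|\B(P)|}\le\left(\frac{\sqrt N+2}{\sqrt P-1}\right)^n .
\]
\end{lemma}

\begin{IEEEproof}
Tile $\mathbb{R}^n$ by unit cubes centered at the integer points. Every
point of a cube is within $\sqrt n$ of its center. So the cubes of the
points counted by $L(N)$ lie in a ball of radius $\sqrt n(\sqrt N+2)$,
while the cubes of the points of $\B(P)$ cover a ball of radius
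$\sqrt n(\sqrt P-1)$. Compare volumes.
\end{IEEEproof}

Note that $M_i-1<2^{nR_i}$, and that $M_i-1=0$ if $R_i=0$. Hence
(\ref{eq:scale}) and Lemma \ref{lem:count} give, for $i=1,2$,
\begin{equation}\label{eq:small}
n(M_i-1)\frac{L(N_R)}{|\B(P_i)|}\to0,\qquad
(M_i-1)\frac{L(N_j)}{|\B(P_R)|}\to0 .
\end{equation}

\begin{lemma}\label{lem:noise}
Fix $Q_1,Q_2\ge0$ and $\sigma^2>0$, and put $Q=Q_1+Q_2$,
$\alpha=Q/(Q+\sigma^2)$, and $N=\alpha\sigma^2$. Let $\bV_1,\bV_2,\bZ$
be independent, with $\bV_k$ uniform on $\B(Q_k)$ and
$\bZ\sim\mathcal N(\mathbf 0,\sigma^2I_n)$. Then $\bV=\bV_1+\bV_2$
satisfies
\[
\Pr\{\|\alpha(\bV+\bZ)-\bV\|>r(N)\}\to0\qquad\text{as } n\to\infty .
\]
\end{lemma}

\begin{IEEEproof}
The set $\B(Q_k)$ is invariant under sign changes and permutations of
the coordinates, so $E[\bV_k\bV_k^T]=c_kI_n$ with $c_k\le Q_k$. Thus
$E\ip{\bV_1}{\bV_2}^2=nc_1c_2$ and $E\ip{\bV_k}{\bZ}^2=nc_k\sigma^2$.
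By Chebyshev's inequality, these inner products are $o(n)$ in
probability, and $\|\bZ\|^2/n\to\sigma^2$ in probability. Expanding the
square and using $\|\bV_k\|^2\le nQ_k$, we obtain
\[
\frac1n\|\alpha\bZ-(1-\alpha)(\bV_1+\bV_2)\|^2
\le\alpha^2\sigma^2+(1-\alpha)^2Q+\xi_n=N+\xi_n ,
\]
where $\xi_n\to0$ in probability. Finally, $N<(\sqrt N+1)^2$.
\end{IEEEproof}

\medskip\noindent\textbf{Encoding}\medskip

Let $K=nL(N_R)$, and cut $[0,1)$ into $K$ half-open intervals of equal
length. Draw $\bth$ uniformly from $[0,1)^n$. Partition each $\B(P_i)$
into at most $K$ nonempty \emph{bins}, according to the interval that
contains $\ip{\bth}{\bx}\bmod1$. Given $\bth$, do the following
independently for $i=1,2$.
\begin{enumerate}
\item Select a bin $\A_i$, choosing the bin $\A$ with probability
$|\A|/|\B(P_i)|$.
\item Draw the codewords $\bX_i(1),\ldots,\bX_i(M_i)$ independently and
uniformly from $\A_i$.
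\end{enumerate}
Node $i$ sends $\bX_i=\bX_i(W_i)$. The construction has three
properties.

\emph{a) The vectors $\bth,\bX_1,\bX_2$ are independent, and $\bX_i$ is
uniform on $\B(P_i)$.} Indeed, given $\bth$, the two words are
independent, and if $\A$ is the bin of $\bx\in\B(P_i)$, then
\[
\Pr\{\bX_i=\bx\mid\bth\}=\frac{|\A|}{|\B(P_i)|}\cdot\frac1{|\A|}
=\frac1{|\B(P_i)|},
\]
which does not depend on $\bth$.

\emph{b) The transmitted word is rarely repeated in its codebook.} For
$w\ne w'$,
\[
\Pr\{\bX_i(w)=\bX_i(w')\mid\bth\}
=\sum_{\text{bins }\A}\frac{|\A|}{|\B(P_i)|}\cdot\frac1{|\A|}
\le\frac K{|\B(P_i)|}.
\]
So the event $D_i=\{\bX_i(w)=\bX_i\text{ for some }w\ne W_i\}$
satisfies, by (\ref{eq:small}),
\begin{equation}\label{eq:dup}
\Pr\{D_i\}\le(M_i-1)\frac K{|\B(P_i)|}\to0 .
\end{equation}

\emph{c) If $\bs,\bs'\in\A_1+\A_2$, then $\ip{\bth}{\bs-\bs'}$ is
within $2/K$ of an integer.} This holds because
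$\ip{\bth}{\bx-\bx'}$ is within $1/K$ of an integer whenever $\bx$ and
$\bx'$ share a bin.

\medskip\noindent\textbf{Decoding}\medskip

The relay estimates $\bS=\bX_1+\bX_2$ by the point $\hat\bS$ of
$\A_1+\A_2$ nearest to $\alpha_R\bY_R$. By a) and Lemma
\ref{lem:noise}, $\bS$ is within $r(N_R)$ of $\alpha_R\bY_R$ with
probability $1-o(1)$. When this is so, an error requires another
integer point $\bs\ne\bS$ within $r(N_R)$ of $\alpha_R\bY_R$ to belong
to $\A_1+\A_2$.

Condition on $(\bX_1,\bX_2,\bZ_R)$. This fixes $\bS$ and the at most
$L(N_R)$ candidates $\bs$, and by a) it leaves $\bth$ uniform. For each
candidate, $\bs-\bS$ is a nonzero integer vector. Hence
$\ip{\bth}{\bs-\bS}\bmod1$ is uniform on $[0,1)$, as one sees by fixing
all coordinates of $\bth$ except one at which $\bs$ and $\bS$ differ.
By c), the candidate belongs to $\A_1+\A_2$ with conditional
probability at most $4/K$. The union bound gives
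\begin{equation}\label{eq:up}
\Pr\{\hat\bS\ne\bS\}\le o(1)+\frac{4L(N_R)}K=o(1)+\frac4n\to0 .
\end{equation}

\subsection{Random coding for the downlink}

For every $\bs\in\B(P_1)+\B(P_2)$, draw a word $\bX_R(\bs)$ uniformly
from $\B(P_R)$, independently of everything else. The relay sends
$\bX_R(\hat\bS)$. Node $j$ knows $\bX_j$, and takes as $\hat W_i$ the
index $w$ for which $\bX_R(\bX_j+\bX_i(w))$ is nearest to
$\alpha_j\bY_j$.

Let $\tilde W_i$ be the output of this decoder when $\bY_j$ is replaced
by $\tilde\bY_j=\bX_R(\bS)+\bZ_j$. Thus $\hat W_i=\tilde W_i$ whenever
$\hat\bS=\bS$. Condition on the messages and the uplink codebooks, and
suppose that $D_i$ does not occur. The word $\bX_R(\bS)$ is uniform on
$\B(P_R)$ and independent of $\bZ_j$. By Lemma \ref{lem:noise} with
$(Q_1,Q_2)=(P_R,0)$, it is within $r(N_j)$ of $\alpha_j\tilde\bY_j$
with probability $1-o(1)$, and this probability does not depend on the
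conditioning.

For $w\ne W_i$, the sum $\bX_j+\bX_i(w)$ differs from $\bS$. Its relay
word is therefore uniform on $\B(P_R)$ and independent of
$\tilde\bY_j$, so it is within $r(N_j)$ of $\alpha_j\tilde\bY_j$ with
probability at most $L(N_j)/|\B(P_R)|$. By the union bound,
(\ref{eq:small}), and (\ref{eq:dup}),
\begin{equation}\label{eq:down}
\Pr\{\tilde W_i\ne W_i\}\le\Pr\{D_i\}+o(1)
+(M_i-1)\frac{L(N_j)}{|\B(P_R)|}\to0 .
\end{equation}

\subsection{The resulting rate region}

By (\ref{eq:up}) and (\ref{eq:down}), a round fails with probability at
most
\[
\epsilon_n=\Pr\{\hat\bS\ne\bS\}+\Pr\{\tilde W_1\ne W_1\}
+\Pr\{\tilde W_2\ne W_2\}\to0 .
\]
Fix a realization of the bins and codebooks whose failure probability
is at most $\epsilon_n$. This code is deterministic, and every word
that any node can send satisfies its power constraint.

Since the nodes are full-duplex, $T$ rounds fit into $T+1$ blocks.
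Round $b$ uses the uplink in block $b$ and the downlink in block $b+1$,
and idle nodes send zeros. For a total length $m$, take
$n=\lfloor m/(T+1)\rfloor$ and pad with zeros. With $T$ fixed and
$m\to\infty$, the error probability is at most $T\epsilon_n\to0$, and
the rates tend to $R_iT/(T+1)$. To achieve $(R_1,R_2)$ itself, apply
this construction with each nonzero $R_i$ replaced by some
$R_i'\in(R_i,R_i^*)$, and with $T$ so large that $R_i'T/(T+1)>R_i$.
Taking the closure gives the whole rectangle, and Theorem \ref{th:main}
is proved.\hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}

We have given an elementary proof of the half-bit theorem for the
full-duplex Gaussian TRC without a direct link. The uplink rate
$\frac12\log(P_i/N_R)$ appears as a ratio of volumes. The number of
bins must slightly exceed the number of integer points that the relay
might confuse with the true sum, and this leaves about
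$(P_i/N_R)^{n/2}$ points per bin for source $i$. Unequal powers change
only the radii of the two balls. The argument concerns achievable
rates. It does not produce the nested lattice codes of \cite{NCL}, or
the error exponent obtained there for lattice decoding.

\end{document}
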